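\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{The error of image registration from two symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Image registration recovers the displacement between two noisy pictures of one
object. The standard method slides one picture over the other until they agree
best. Clement, Bierbaum and Sethna found, from a truncated expansion in Fourier
space, that for periodic images this method is unbiased but misses the
Cram\'er--Rao bound. Its variance is twice the bound for a known image, plus a
term proportional to the number of pixels and to the fourth power of the noise.
We give a short proof that works in every dimension at once. The bias vanishes
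because the two pictures can be exchanged. The variance of the linearized error
takes one line, because their sum and difference are independent. The nonlinear
correction only reflects the noise, so the same formula holds for the estimator
itself. We also bound the remainder uniformly in the number of pixels.
\end{abstract}

\section{Introduction}

To register two images is to find the motion that carries one onto the other.
The task arises whenever exposures are compared or averaged, from stereo
vision~\cite{lucas} to low-dose microscopy. For a rigid shift the usual answer
is the peak of the cross-correlation, and one wants to know how far noise moves
that peak.

The usual benchmark is the Cram\'er--Rao bound (CRB). The na\"ive CRB treats
the underlying image as known~\cite{robinson}, and the bound doubles when the
image is unknown~\cite{aguerrebere}. Linearized analyses of time-delay
estimation contain a further term, from the noise in one channel multiplying
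the noise in the other~\cite{knapp,jacovitti}. Clement, Bierbaum and
Sethna~\cite{cbs} concluded that, for periodic images with $N$ pixels, noise
level $\sigma$ and roughness $D^2$ along a given axis, the standard method is
unbiased and has variance
\begin{equation}
    \sigma_\Delta^2\approx 2\frac{\sigma^2}{D^2}
        +\frac{N\pi^2}{3}\frac{\sigma^4}{D^4}
    \label{eq:cbs}
\end{equation}
along that axis, so that it cannot attain the CRB. They approximate the error
by a ratio of two Fourier sums, expand the ratio, and evaluate the resulting
double sums case by case. The bias is computed to lowest order, the remainders
are not estimated, and in two dimensions the image is assumed to be nearly
isotropic.

Rigorous results exist for neighboring problems. Gamboa, Loubes and
Maza~\cite{gamboa} prove asymptotic normality for a smoothed version of the
estimator. Closest to Eq.~\ref{eq:cbs} is the second-order risk expansion of
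Dalalyan, Golubev and Tsybakov~\cite{dgt} for the center of a single symmetric
signal. In their theorem the number of modes tends to infinity, while the second
term stays small compared with the first.

Here we prove the result of~\cite{cbs} without Fourier moments or ratio
expansions. Two short paragraphs, Sections~\ref{sec:bias}
and~\ref{sec:linear}, replace the periodic-image calculations in Eqs.~17--32
of that paper. The next two subsections pass from the linearized error to the
true one, a step not taken there. We then show that the formula survives when
its second term dominates, and recover the gain from coarse graining. Several
ingredients are borrowed. Our sum and difference of images are the analogue of
the even and odd parts used in~\cite{dgt}. Writing a variance as the CRB plus a
residual comes from the theory of second-order efficiency~\cite{efron}, and our
way of localizing the peak is standard for M-estimators~\cite{vaart}. We have
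not seen the reflection argument of Section~\ref{sec:true} elsewhere.

\section{Model of image formation}

Consider a periodic grid of $N=L^d$ pixels, with $L\ge3$. An image is a real
combination of the Fourier modes whose wavevectors have all $|k_\mu|<\pi$. For
odd $L$ these are all the modes. For even $L$ we omit the Nyquist modes, which
do not stay real under a sub-pixel shift; the cancellations between $k$ and
$-k$ in~\cite{cbs} likewise require a symmetric set of modes.

The translation $T_t$, for $t\in\mathbb{R}^d$, multiplies mode $k$ by
$e^{-ik\cdot t}$. These maps are orthogonal and $T_tT_{t'}=T_{t+t'}$. Their
generators $G_\mu=\partial T_t/\partial t_\mu|_{t=0}$ are antisymmetric and
commute, and
\begin{equation}
    \tr G_\mu^TG_\nu=\sum_k k_\mu k_\nu=\kappa\,\delta_{\mu\nu},
    \label{eq:kappa}
\end{equation}
where $\kappa=(N\pi^2/3)(1+O(1/L))$. The data are
\begin{equation}
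    \phi=I+\xi,\qquad \psi=T_{\Delta_0}I+\eta,
\end{equation}
where $\xi$ and $\eta$ are independent white Gaussian noises of variance
$\sigma^2$. Angle brackets denote averages over the noise.

We collect the derivatives of the latent image $I$ as the columns of a matrix,
and set
\begin{equation}
    J=[G_1I,\dots,G_dI],\qquad H=J^TJ.
\end{equation}
The diagonal entry $H_{\mu\mu}=\sum_k k_\mu^2|I_k|^2$ is the roughness $D^2$
along axis $\mu$. The na\"ive CRB is $\sigma^2H^{-1}$. This means that a
statistic whose mean has gradient $b$ with respect to $\Delta_0$ has variance
at least $\sigma^2b^TH^{-1}b$.

We assume that the shift is identifiable: $T_tI=I$ only for
$t\in L\mathbb{Z}^d$. Then $H$ is positive definite, since $Jt=0$ would make
$I$ invariant along the line through $t$. By compactness there is therefore a
$\gamma>0$ with
\begin{equation}
    \|T_tI-I\|^2\ge\gamma\,(\tr H)\,|t|^2
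    \label{eq:gamma}
\end{equation}
throughout the cell $Q=[-L/2,L/2]^d$.

\subsection{The standard method}

The standard estimate $\hat\Delta$ minimizes $\|\psi-T_t\phi\|^2$ over $t$.
Since $T_t$ is orthogonal, it maximizes the cross-correlation
\begin{equation}
    C(t)=\psi^TT_t\phi.
\end{equation}
The global maximum is almost surely unique modulo $L$.\footnote{For fixed
$\phi$, the function $\max_t\psi^TT_t\phi$ is convex in $\psi$, hence
differentiable almost everywhere. Where it is differentiable, its gradient
equals $T_t\phi$ for every maximizer $t$. Almost surely no Fourier coefficient
of $\phi$ vanishes, and then $T_t\phi$ determines $t$ modulo $L$.} The error
$\eps$ is the representative of $\hat\Delta-\Delta_0$ in $Q$, a component equal
to $\pm L/2$ being given a fair random sign.

\section{Statistics of the standard method}
\label{sec:main}

This section proves the following form of the result of~\cite{cbs}. Since
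$\hat\Delta$ is defined only modulo $L$, the exact comparison with the CRB is
stated for periodic functions of it.

\begin{theorem}
\label{thm:main}
(a) For every $\sigma$, the errors $\eps$ and $-\eps$ have the same
distribution. In particular $\avg{\eps}=0$.

(b) For every $\sigma$ and every smooth real $L$-periodic function $f$, the
variance of $f(\hat\Delta)$ is at least twice its na\"ive CRB.

(c) As $\sigma\to0$,
\begin{equation}
    \avg{\eps\eps^T}=2\sigma^2H^{-1}+\kappa\sigma^4H^{-2}+O(\sigma^5).
    \label{eq:main}
\end{equation}
\end{theorem}

In one dimension, or for diagonal $H$, Eq.~\ref{eq:main} gives
Eq.~\ref{eq:cbs}. Its second term is positive definite, so at small noise the
method strictly exceeds even the doubled bound.

\subsection{Bias of the standard method}
\label{sec:bias}

Replacing $\psi$ by $T_{-\Delta_0}\psi$ keeps the noise white and moves the
peak of $C$ by $-\Delta_0$. We may therefore set $\Delta_0=0$ from now on. Then
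$\phi$ and $\psi$ are independent and identically distributed. Exchanging them
turns $C(t)$ into $C(-t)$, and so turns $\eps$ into $-\eps$. This proves~(a).

\subsection{Variance of the linearized error}
\label{sec:linear}

The mean $m=(\xi+\eta)/2$ and the difference $w=\eta-\xi$ are independent white
noises, of variances $\sigma^2/2$ and $2\sigma^2$. Put
$M=[G_1m,\dots,G_dm]$, so that $\avg{M^TM}=\frac12\kappa\sigma^2\mathbf{1}$ by
Eq.~\ref{eq:kappa}. The images are $I+m\pm w/2$, and antisymmetry gives
$\psi^TG_\mu\phi=w^TG_\mu(I+m)$. Thus
\begin{equation}
    \nabla C(0)=J^Tw+M^Tw.
    \label{eq:slope}
\end{equation}
Averaging first over $w$ and then over $m$, its covariance is
\begin{equation}
    2\sigma^2\avg{(J+M)^T(J+M)}=2\sigma^2H+\kappa\sigma^4\mathbf{1}.
    \label{eq:oneline}
\end{equation}
The mean Hessian of $C$ at zero is $-H$, so the linearized error is
$H^{-1}\nabla C(0)$. Its covariance is exactly
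$2\sigma^2H^{-1}+\kappa\sigma^4H^{-2}$.

This is the quantity computed in~\cite{cbs}. It does not yet prove~(c), because
linearizing discards two effects that could also contribute at order
$\sigma^4$. The cubic part of $\eps$ could correlate with its linear part, and
the Hessian fluctuates. We take these in turn.

\subsection{Distance from the Cram\'er--Rao bound}

Move the two latent images apart, to $T_{-\theta/2}I$ and $T_{\theta/2}I$. As
in Section~\ref{sec:bias}, the estimate is then distributed as $\eps+\theta$
modulo $L$. The gradient of the Gaussian log-likelihood at $\theta=0$ is
$J^Tw/(2\sigma^2)$. Differentiating the mean of $f(\hat\Delta)$ in these two
ways gives
\begin{equation}
    b:=\avg{\nabla f(\eps)}=\frac{\avg{f(\eps)\,J^Tw}}{2\sigma^2}.
\end{equation}
Let $\eps_1=H^{-1}J^Tw$, which has covariance $2\sigma^2H^{-1}$. The last
equation says that $f(\eps)-b^T\eps_1$ is uncorrelated with $\eps_1$. Hence,
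exactly,
\begin{equation}
    \var f(\eps)=2\sigma^2b^TH^{-1}b+\var\big(f(\eps)-b^T\eps_1\big).
    \label{eq:pythagoras}
\end{equation}
The last term is nonnegative, which proves~(b). This identity will also let us
stop the expansion of $\eps$ at second order.

\subsection{Variance of the true error}
\label{sec:true}

We call a random quantity $O(r)$ if its $L^p$ norm is at most $c_pr$ for every
finite $p$. Such bounds multiply, by H\"older's inequality. Split $C=R+X+Y$
according to degree in the noise:
\begin{gather*}
    R(t)=I^TT_tI,\qquad Y(t)=\eta^TT_t\xi,\\
    X(t)=\eta^TT_tI+I^TT_t\xi.
\end{gather*}
By Cauchy--Schwarz, the supremum over $t$ of any derivative is $O(\sigma)$ for
$X$ and $O(\sigma^2)$ for $Y$. Since $C(\eps)\ge C(0)$ and
$R(0)-R(t)=\frac12\|T_tI-I\|^2$, Eq.~\ref{eq:gamma} gives
\begin{equation}
    \tfrac12\gamma(\tr H)|\eps|^2\le
        |\eps|\sup_{t\in[0,\eps]}|\nabla(X+Y)(t)|,
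    \label{eq:localize}
\end{equation}
where $[0,\eps]$ is the line segment. Therefore $\eps=O(\sigma)$.

Now expand the equation $\nabla C(\eps)=0$ about zero. The function $R$ is even
with Hessian $-H$. Because $G_\mu G_\nu$ is symmetric, the Hessian of $X$ at
zero has entries $2m^TG_\mu G_\nu I=-2(M^TJ)_{\mu\nu}$. With
Eq.~\ref{eq:slope}, Taylor's theorem gives
\begin{equation}
    H\eps=J^Tw+M^T(w-2J\eps)+O(\sigma^3).
    \label{eq:taylor}
\end{equation}
In particular $\eps=\eps_1+O(\sigma^2)$. Substitute this on the right, and note
that $J\eps_1=Pw$, where $P=JH^{-1}J^T$ is the orthogonal projection onto the
columns of $J$. We obtain
\begin{equation}
    \eps=\eps_1+\eps_2+O(\sigma^3),\quad
    \eps_2=H^{-1}M^T(\mathbf{1}-2P)w.
    \label{eq:reflection}
\end{equation}
The matrix $\mathbf{1}-2P$ is a fixed \emph{reflection}. So
$(\mathbf{1}-2P)w$, like $w$, is white noise of variance $2\sigma^2$
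independent of $M$. Consequently $\eps_2$ has mean zero and covariance
$\kappa\sigma^4H^{-2}$, just as if the Hessian had not fluctuated.

Finally, fix a unit vector $n$. On $Q$ let $f(t)$ be $n^Tt$ times a smooth
cutoff that equals one for $|t|\le\frac12$ and zero for $|t|\ge1$, and extend
$f$ periodically. On $Q$ both $|f(t)-n^Tt|$ and $|\nabla f(t)-n|$ are at most
$c|t|^4$, so $f(\eps)=n^T\eps+O(\sigma^4)$ and $b=n+O(\sigma^4)$.
Equations~\ref{eq:pythagoras} and~\ref{eq:reflection} now give
\begin{equation}
    \var(n^T\eps)=2\sigma^2n^TH^{-1}n+\var(n^T\eps_2)+O(\sigma^5).
    \label{eq:final}
\end{equation}
Since $n$ is arbitrary, this is Eq.~\ref{eq:main}, and
Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\section{Large and oversampled images}

So far the grid was fixed. The simulations of~\cite{cbs} also show errors
growing like $\sigma^2$, which happens when $N$ is so large that the second
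term of Eq.~\ref{eq:main} dominates. The same proof covers this regime once
the Cauchy--Schwarz bound on $X$ and $Y$ is sharpened.

\subsection{A remainder uniform in the number of pixels}

Let $s$ be the predicted root-mean-square error in pixels,
\[
    s^2=\tr\big(2\sigma^2H^{-1}+\kappa\sigma^4H^{-2}\big).
\]

\begin{theorem}
\label{thm:uniform}
If $s\le1$, then for every unit vector $n$,
\begin{align}
    \var(n^T\eps)={}&2\sigma^2\,n^TH^{-1}n\nonumber\\
        &+\big(1+O(s)\big)\,\kappa\sigma^4\,n^TH^{-2}n,
    \label{eq:uniform}
\end{align}
with an implied constant depending only on $d$ and $\gamma$.
\end{theorem}

In the proof, constants depend only on $d$, $\gamma$ and the moment $p$.
Rescale $I$ and $\sigma$ together so that $\tr H=1$. Letting $t\to0$ in
Eq.~\ref{eq:gamma} shows that the eigenvalues of $H$ lie in $[\gamma,1]$. Put
$q=\sqrt\kappa\,\sigma^2$. Then $\sigma,q\le s\le1$, and since $\kappa\ge1$ we
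have $s^2=O(\sigma^2+q^2)=O(q)$. We must show that the remainder in
Eq.~\ref{eq:final} is $O(sq^2)$.

Each $G_\mu$ has norm at most $\pi$, and $\|G_\mu I\|\le1$. The fourth
derivatives of $R$ are therefore bounded by $\pi^2$. At a fixed $t$, a
derivative of $X$ of order one to four is a centered Gaussian of size
$O(\sigma)$. Given $\xi$, such a derivative of $Y$ is a centered Gaussian with
standard deviation at most $\pi^3\sigma\|G_\mu\xi\|$ for some $\mu$. Now
$\|G_\mu\xi\|^2$ is a sum of squared centered Gaussians with total mean
$\kappa\sigma^2$, so it is $O(\kappa\sigma^2)$ by Minkowski's inequality. The
derivative of $Y$ is thus $O(q)$.

To pass to suprema we use the Sobolev inequality on a unit cube
$U$~\cite{adams}: for smooth $g$ and $p>d$,
\[
    \sup_U|g|^p\le c\int_U\big(|g|^p+|\nabla g|^p\big).
\]
Let $g$ range over the derivatives of $X/\sigma$ and $Y/q$ of order one to
three, and put
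\[
    W=\max_g\,\sup_{t\in\mathbb{R}^d}\,(1+|t|)^{-1/2}|g(t)|.
\]
Averaging the Sobolev inequality and summing over unit cubes gives
$\avg{W^p}\le c\sum_{j\in\mathbb{Z}^d}(1+|j|)^{-p/2}$, which is finite for
$p>2d$. Hence $W=O(1)$.

Equation~\ref{eq:localize} now gives $|\eps|\le csW(1+|\eps|)^{1/2}$, so
$|\eps|\le c'(sW+s^2W^2)=O(s)$. Along $[0,\eps]$, the first three derivatives
of $X$ and $Y$ are then $O(\sigma)$ and $O(q)$ respectively. The remainder in
Eq.~\ref{eq:taylor} becomes $O(s^3+\sigma s^2+qs)=O(sq)$. Since
$M^Tw=\nabla Y(0)=O(q)$ and $M^TJ=O(\sigma)$, we get $\eps-\eps_1=O(q)$, and
the remainder in Eq.~\ref{eq:reflection} is $O(sq)$ as well. The cutoff does
not depend on $L$, and it changes $n^T\eps$ and $b$ by $O(s^4)$. As
$\eps_2=O(q)$, the remainder in Eq.~\ref{eq:final} is $O(s^5+sq^2)=O(sq^2)$,
as required.\hfill$\blacksquare$

Sampling a fixed band-limited image more finely leaves $\gamma$ unchanged. If
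we do so while holding $s$ at a small fixed value, the ratio of the second
term of Eq.~\ref{eq:uniform} to the first grows like $\sqrt N$. The standard
method can therefore miss the CRB by an arbitrarily large factor while its
error is still a small fraction of a pixel. Some upper limit on the noise is
unavoidable, since $\eps$ is bounded and the right side of Eq.~\ref{eq:cbs} is
not.

\subsection{The gain from coarse graining}

Suppose that $a$ divides $L$ and that $I$ contains only modes with all
$|k_\mu|<\pi/a$. Delete the other modes from the data, keep every $a$th pixel
along each axis, and multiply by $a^{d/2}$. This maps the retained modes
isometrically onto the images of a grid of side $L/a$. The noise stays white
with variance $\sigma^2$, shifts are divided by $a$, and $H$ becomes $a^2H$.
Applying the theorems on the smaller grid and returning to the original units,
the two terms of the covariance are
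\begin{equation}
    2\sigma^2H^{-1}+\frac{N\pi^2}{3a^{d+2}}
        \big(1+O(a/L)\big)\sigma^4H^{-2}.
\end{equation}
For $d=2$ the excess falls by $a^4$. This is the scaling predicted
in~\cite{cbs}, where block sums take the place of the ideal low-pass filter.

\section{Conclusion}

The error of the standard registration method for periodic images is governed
by two symmetries of white noise. Exchanging the images makes the error exactly
unbiased. Reflecting their difference accounts for the fluctuating curvature of
the correlation peak, which explains why the linearized formula of Clement,
Bierbaum and Sethna has the correct $\sigma^4$ coefficient. The proof needs no
isotropy and is the same in every dimension.

Both steps use the orthogonality of translations, which is lost when an image
is cropped. We have not addressed the edge bias hypothesized in~\cite{cbs} for
non-periodic images, or the numerical findings there on Super Registration.

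\end{document}
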